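# Optimal reversal rates for discrete-time event chain algorithms for hard spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event chain algorithms sample hard spheres by moving one sphere along a line and passing its velocity to another at each collision. Andrieu, Lee and Livingstone made this exact in discrete time, at the price of a second acceptance test whose failure reverses the velocity. We determine how rare these reversals can be made.

We consider all invariant kernels that take every feasible step and otherwise change only the active sphere and the sign of the velocity. There are $m\to\infty$ spheres of unit diameter on a torus of dimension $d\ge2$, at any fixed density below close packing. Steps have length $h<1$ and follow a coordinate axis. The smallest possible reversal probability has order $h/\sqrt m$. An implementation that keeps no memory between transitions and reads $k$ bounded regions of space on average reverses with probability at least of order $h^2/k$. The original kernel attains this bound at constant cost, and for hard disks a doubling algorithm attains it at every larger cost. If computation is free but the velocity can be passed only over a distance $r$, the optimum for fixed $h$ and large $r$ is $\exp\{-\Theta(r^{4/3})\}$ for hard disks and $\exp\{-\Theta(r^d)\}$ for $d\ge3$.

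## 1 Introduction

Suppose that one wishes to sample from the uniform distribution $\pi$ on configurations of non-overlapping spheres. An event chain algorithm adds to the configuration a velocity and the label of an active sphere. The active sphere travels until it touches another one, which then takes over. In continuous time only one sphere is touched at once, and the motion never has to turn back. This persistence is the reason for using the method.

With steps of positive length the active sphere may be obstructed by several spheres at once, and several spheres may be obstructed by the same one. Andrieu, Lee and Livingstone (2020) obtain an exact algorithm in this setting from their framework of involutions and delayed rejection. Its second stage proposes one of the obstructing spheres and accepts it according to a ratio of two collision counts. They observe that these counts need not agree, so that the velocity is sometimes reversed.

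Their framework offers many ways to try to do better: other involutions, further stages, auxiliary variables and stopping times. The purpose of this paper is to find the limit of all such improvements to the second stage.

### 1.1 Contributions

The best second stage is a maximum matching between the spheres blocked forwards and those blocked backwards (Proposition 1). We evaluate the resulting stationary probability of reversal per step under three resource constraints. The setting is a large system at any density below close packing, with an axis-parallel step of length $h<1$.

| Constraint on the second stage | Optimal reversal probability | Result |
|---|---|---|
| None | $\Theta(h/\sqrt m)$ | Theorem 1 |
| Mean cost $k\ge C$, no memory, $d=2$ | $\Theta(h^2/k)$ | Theorems 2 and 3 |
| Mean cost $k\ge C$, no memory, $d\ge3$ | between $ch^2/k$ and $C\min(h^2,1/k)$ | Theorems 2 and 3 |
| Large range $r$, fixed $h$, $d=2$ | $\exp\{-\Theta(r^{4/3})\}$ | Theorem 4 |
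| Large range $r$, fixed $h$, $d\ge3$ | $\exp\{-\Theta(r^{d})\}$ | Theorem 4 |

In particular, in every dimension the original kernel minimises the product of cost and reversal probability, up to a constant independent of $h$.

No decay of correlations is assumed, so the results also cover any ordered phases and phase coexistence. Two observations make this possible. The imbalance between the two kinds of blocked sphere is sub-Gaussian at every density, up to a boundary term. It also contains a positive density of independent random signs.

We do not study ergodicity or convergence rates. Our lower bounds do not cover algorithms that decline feasible steps, or that displace spheres when the proposed step is blocked.

### 1.2 Event chains and matchings in the literature

Event chains were introduced by Bernard, Krauth and Wilson (2009). Michel, Kapfer and Krauth (2014) use infinitesimal steps to obtain rejection-free algorithms. Harland et al. (2017) balance incoming and outgoing flows among the particles of a many-body interaction, and Proposition 1 rests on the same principle. Discrete versions without reversals exist in one dimension; see Essler, Gipouloux and Krauth (2025). Andrieu and Livingstone (2021) and Gagnon and Maire (2024) compare asymptotic variances of lifted samplers. We know of no earlier quantitative lower bound on reversals for discrete-time hard sphere event chains.

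Matchings of independent uniform points are well understood, following Ajtai, Komlós and Tusnády (1984). Leighton and Shor (1989) found the distance at which a perfect matching appears in the plane, and Shor and Yukich (1991) did so in higher dimensions. Our exponent $4/3$ is the reciprocal of the Leighton–Shor exponent, as is that of Ding and Wirth (2023) for the random field Ising model. We use their upper bound for independent Gaussian variables, and Lemma 5 is a version of their multiscale construction. The points matched here are determined by a dependent Gibbs configuration.

Matching in nested boxes is classical; see Holroyd et al. (2009). Lemma 3 uses the exchangeable pair method of Chatterjee (2007). Theorem 2 uses a change of measure familiar from sequential testing, as in Kaufmann, Cappé and Garivier (2016).

### 1.3 Notation and definitions

- $\mathbb T=(\mathbb R/L\mathbb Z)^d$, where $d\ge2$ and $L$ is a multiple of $10$. The torus is divided into cubes of side $10$, called *cells*.
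- $F=\{x\in\mathbb T^m:\|x_i-x_j\|>1\text{ for }i\ne j\}$, and $\pi$ is uniform on $F$.
- We let $L\to\infty$ with $m/L^d\to\rho\in(0,\rho_{\rm cp})$. Here $\rho_{\rm cp}$ is the largest number of centres per unit volume in a packing of $\mathbb R^d$.
- $h\in(0,1)$ and $v=he_1$. The map $T_i^\pm$ replaces $x_i$ by $x_i\pm v$.
- $I_\pm(i)=\{j\ne i:\|x_i\pm v-x_j\|\le1\}$. Thus $j\in I_+(i)$ if and only if $i\in I_-(j)$.
- $B_\pm=\{i:I_\pm(i)\ne\emptyset\}$. Sphere $i$ is *blocked* if it belongs to $B_+\cup B_-$, and *multiple* if $|I_+(i)|\ge2$ or $|I_-(i)|\ge2$.
- The *charge* of $A\subset\mathbb T$ is
$$Q(A)=|\{i\in B_+:x_i\in A\}|-|\{i\in B_-:x_i\in A\}|.$$
- For $A\subset\mathbb Z^d$, $\partial A$ is the set of lattice edges with exactly one end in $A$, and $\xi(A)=\sum_{a\in A}\xi_a$.
- Positive constants $c,C$ may change from line to line and depend only on $d$ and $\rho$. In Theorem 4 and its proof they may also depend on $h$.
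- "For large $L$" means beyond a threshold that may depend on the sequence $m(L)$ and on all fixed parameters, including $h$. In lower bounds it does not depend on the kernel.

We often use the fact that a region of bounded diameter contains a bounded number of centres.

## 2 Motivating example

Let $\mu$ be the uniform distribution of $(x,s,i)$ on $F\times\{+,-\}\times\{1,\dots,m\}$. Sphere $i$ is active and has velocity $sv$. Algorithm 1 is the kernel of Andrieu, Lee and Livingstone, with the Metropolis acceptance function and composed with the velocity flip.

> **Algorithm 1.** The original kernel, started from $(x,s,i)$.
> 1. If $i\notin B_s$, return $(T_i^sx,s,i)$.
> 2. Otherwise draw $j$ uniformly from $I_s(i)$.
> 3. With probability $\min\{1,|I_s(i)|/|I_{-s}(j)|\}$ return $(x,s,j)$. Otherwise return $(x,-s,i)$.

Suppose that spheres $1$ and $2$ are both obstructed forwards by sphere $3$, and that there are no other collisions. The states $(x,+,1)$ and $(x,+,2)$ cannot move. Every state $(x,+,j)$ with $j\ne3$ already receives its full stationary mass from a successful step. Two units of mass must therefore be placed, and there is room for only one with the same sign. One unit has to reverse, whatever acceptance rule is used.

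If a mirror image of this triple exists elsewhere, it has one unit of spare room. The reversal can then be avoided, provided that the algorithm can find the second triple and is allowed to pass the velocity to it. Sections 4 and 5 treat these two constraints.

## 3 General scenario

### 3.1 An abstract result

**Definition 1 (Event chain kernel).** A $\mu$-invariant Markov kernel $P$ is an *event chain kernel* if, from $(x,s,i)$:

1. it moves to $(T_i^sx,s,i)$ when $i\notin B_s$;
2. it moves to some $(x,s',j)$ when $i\in B_s$.

Its *reversal probability* $\varepsilon(P)$ is the probability that the sign changes in one transition started from $\mu$. It has *range* $r\in(0,\infty]$ if $\|x_i-x_j\|\le r$ whenever $s'=s$ in case 2.

The law of $(s',j)$ may depend on the entire configuration. Neither detailed balance nor skew detailed balance is required.

Form a bipartite graph on disjoint copies of $B_+$ and $B_-$, joining $i$ to $j$ when $\|x_i-x_j\|\le r$. Let $U_r(x)$ be the number of vertices left unmatched by a maximum matching. The proofs of the following result and of all later ones are in Appendix A.

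**Proposition 1.** The smallest reversal probability of an event chain kernel of range $r$ is
$$\varepsilon_r=\frac{\mathbb E\,U_r}{2m}.$$
It is attained by a $\mu$-preserving involution followed by the sign flip. Moreover, every event chain kernel started from $\mu$ satisfies, for almost every $x$,
$$\mathbb P(\text{reversal}\mid x)\ge\frac{|Q(\mathbb T)|}{2m}=\frac{U_\infty(x)}{2m}.\tag{1}$$

**Remark 1.** Persistent auxiliary variables cannot improve on $\varepsilon_r$. Suppose that a chain on a larger space obeys the two rules of Definition 1 and has stationary marginal $\mu$. Averaging one stationary transition over the additional variables gives an event chain kernel with the same range and reversal probability.

### 3.2 Charges and their fluctuations

Call a cell *isolated* if it contains exactly three centres, all within distance $3$ of its midpoint. Call it *charged* if it is isolated and has nonzero charge. To *reflect* an isolated cell is to reflect its three centres through its midpoint, keeping their labels.

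**Lemma 1.**

1. There is a number $p(h)\in[ch^2,Ch^2]$ with the following property. Given that a cell is isolated, the labels it contains and all positions outside it, the cell is charged with probability $p(h)$.
2. A charged cell has charge $\pm1$. Reflecting it changes the sign of its charge and does not affect $I_\pm(j)$ for any sphere $j$ outside it.
3. Let $x^\circ$ be obtained from $x\sim\pi$ by reflecting every charged cell of charge $-1$. Given $x^\circ$, the original charges of the charged cells are independent uniform signs.

**Lemma 2.** There is $\beta=\beta(d,\rho,h)\in(0,1)$ such that, for every fixed integer $R\ge1$ and large $L$:

1. a given cell is isolated with probability at least $c$;
2. the mean numbers of blocked and of multiple spheres in a cell are at most $Ch$ and $Ch^2$ respectively;
3. a given cube of $R^d$ cells contains fewer than $\beta R^d$ charged cells with probability at most $2e^{-\beta R^d/4}$.

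For upper bounds we modify the charge slightly. For bounded measurable $f:\mathbb T\to\mathbb R$, let
$$W(f)=\sum_{i\notin B_-}f(x_i-v)-\sum_{i\notin B_+}f(x_i),\qquad W(A)=W(\mathbf 1_A).$$
The modification is a boundary term:
$$Q(A)-W(A)=\sum_{i\notin B_-}\{\mathbf 1_A(x_i)-\mathbf 1_A(x_i-v)\}.\tag{2}$$

**Lemma 3.**

1. If $f$ takes a constant value $f_a$ on each cell $a$, then $\mathbb E\,e^{W(f)}\le\exp(C\sum_af_a^2)$.
2. For large $L$, $\mathbb E\,Q(\mathbb T)^2\le Ch^2m$.
3. If $A$ is a cube of $w^d$ cells, with $w$ fixed, then $\mathbb E\,W(A)^2\le C(h^2w^d+hw^{d-1})$ for large $L$.

A first consequence is that reversals cannot be removed, even with unlimited resources.

**Theorem 1.** For large $L$,
$$\frac{ch}{\sqrt m}\le\varepsilon_\infty\le\frac{Ch}{\sqrt m}.$$

## 4 Stopping times, doubling and the cost of a transition

A second stage may search the configuration for a random length of time. The following definition allows any adaptive search and charges only for its mean length.

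**Definition 2 (Cost).** An *implementation* of an event chain kernel receives $(s,i)$, the cell in which each label lies, and an independent random seed. It reads cells one at a time, beginning with that of sphere $i$. Reading a cell reveals the positions in it. The next cell, the decision to stop and the output may depend on everything seen so far. The *cost* is the mean number of cells read when $(x,s,i)\sim\mu$.

**Theorem 2.** For large $L$, every implementation of cost $k$ of an event chain kernel $P$ satisfies
$$k\,\varepsilon(P)\ge ch^2.$$
Algorithm 1 has cost at most $3^d$ and reversal probability at most $Ch^2$.

To reach smaller reversal probabilities we delay the rejection through windows of increasing size. For $j\ge1$, let $\mathcal P_j$ be the grid partition of $[0,L)^d$ into:

- squares with $w_j=2^j\lceil1/h\rceil$ cells per side, if $d=2$;
- rows of $4^j$ consecutive cells parallel to $e_1$, if $d\ge3$.

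Windows are truncated at the edges of $[0,L)^d$. These partitions are nested.

Construct a matching between $B_+$ and $B_-$ in stages. Stage $0$ is used only when $d=2$. It pairs $i$ with $i'$ whenever $I_+(i)=\{i'\}$ and $I_-(i')=\{i\}$. At stage $j\ge1$, within each window of $\mathcal P_j$, pair the remaining members of $B_+$ and $B_-$ in increasing order of label until one list is exhausted. Only the windows containing the active sphere need to be examined.

> **Algorithm 2.** Doubling with $J$ stages, started from $(x,s,i)$.
> 1. If $i\notin B_s$, return $(T_i^sx,s,i)$.
> 2. If $d=2$ and stage $0$ gives $i\in B_s$ a partner $i'$, return $(x,s,i')$.
> 3. For $j=1,\dots,J$, read the window of $\mathcal P_j$ containing $x_i$ and the cells touching it. If stage $j$ gives $i\in B_s$ a partner $i'$, return $(x,s,i')$.
> 4. Return $(x,-s,i)$.

**Theorem 3.** Algorithm 2 defines an event chain kernel $P_J$. For every fixed $J\ge1$ and large $L$, its cost is at most $C2^J$ and
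$$\varepsilon(P_J)\le\begin{cases}Ch^22^{-J},&d=2,\\ C2^{-J},&d\ge3.\end{cases}$$

For disks, Theorem 2 is therefore sharp in $h$ and $k$ simultaneously. For $d\ge3$ it is sharp in each parameter when the other is fixed. We have not proved joint sharpness in that case.

**Remark 2.** The absence of memory in Definition 2 matters. While $v$ stays fixed, one can store $B_+$ and $B_-$ and update them locally after each move, and Theorem 2 does not apply to such implementations. Theorem 1 and the result of the next section do apply to them.

## 5 Transfers of bounded range

Passing the velocity to a distant sphere avoids a reversal, but interrupts the local chain of displacements. We now allow arbitrary computation and restrict only this distance.

**Theorem 4.** There are $c,C,r_0>0$, depending on $d$, $\rho$ and $h$, such that for every fixed $r\ge r_0$ and large $L$,
$$\begin{aligned}
e^{-Cr^{4/3}}&\le\varepsilon_r\le e^{-cr^{4/3}}&&\text{if }d=2,\\
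e^{-Cr^{d}}&\le\varepsilon_r\le e^{-cr^{d}}&&\text{if }d\ge3.
\end{aligned}$$

A region forces reversals when its charge exceeds the number of transfers that can cross its boundary. For $d\ge3$ the lower bound comes from a rare fluctuation in a region of diameter comparable to $r$. For $d=2$ it comes from typical fluctuations at the much larger scale $\exp(Cr^{4/3})$, in regions whose boundaries are adapted to the configuration. The following two lemmas quantify this.

**Lemma 4.** Let $\ell\ge2$, and let $\xi$ be a random vector indexed by $\{1,\dots,\ell\}^d$ such that $\mathbb E\,e^{\langle f,\xi\rangle}\le e^{\sigma^2\|f\|_2^2/2}$ for all $f$. Put $\gamma_2=3/4$, and $\gamma_d=1/2$ for $d\ge3$. For every $u\ge0$,
$$\mathbb P\left(\max_{A\ne\emptyset}\frac{|\xi(A)|}{|\partial A|}>C\sigma\{(\log\ell)^{\gamma_d}+u\}\right)\le2e^{-u^2}.$$

**Lemma 5.** Let $K,n\ge1$ be integers, and put $N=8^K$, $b=\lceil\sqrt K\rceil$ and $\ell=2bN$. Let $\xi_a$, $a\in\{1,\dots,\ell\}^2$, be independent, each a sum of $n$ independent uniform signs. There is a set $A$, depending on $\xi$, with
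$$|\partial A|\le7bN,\qquad\mathbb E\,\xi(A)\ge\frac{KN\sqrt{nb}}{12}.$$

## A Proofs

The external results used here are stated in Appendix B.

### Proof of Proposition 1

The map $T_i^s$ is a measure-preserving bijection from $\{x\in F:i\notin B_s\}$ to $\{x\in F:i\notin B_{-s}\}$. Successful steps therefore supply exactly the restriction of $\mu$ to the states $(x,s,j)$ with $j\notin B_{-s}$.

Write $K_x$ for the transition probabilities in the second case of Definition 1. It follows that invariance is equivalent to
$$\sum_{(s,i):\,i\in B_s}K_x(s,i;s',j)=\mathbf 1\{j\in B_{-s'}\}$$
for almost every $x$ and all $(s',j)$.

For each $s$, the matrix $K_x(s,\cdot\,;s,\cdot)$ is thus supported on the edges of the bipartite graph, with row and column sums at most one. Its total mass is at most the size of any vertex cover. By König's theorem it is at most the maximum matching size $\nu$. The total mass that changes sign is therefore at least
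$$|B_+|+|B_-|-2\nu=U_r.$$
Dividing by $2m$ gives the lower bound. For $r=\infty$ the graph is complete bipartite, so $U_\infty=|Q(\mathbb T)|$, which gives (1).

Conversely, take any matching that depends measurably on $x$, and define
$$\phi(x,s,i)=\begin{cases}(T_i^sx,-s,i),&i\notin B_s,\\(x,-s,j),&i\in B_s\text{ is matched to }j\in B_{-s},\\(x,s,i),&i\in B_s\text{ is unmatched.}\end{cases}$$
This is a $\mu$-preserving involution. Following it by the sign flip gives an event chain kernel that reverses exactly at the unmatched vertices. Choosing the lexicographically first maximum matching attains the bound. ∎

### Proof of Lemma 1

The three centres of an isolated cell are at distance at least $2>1+h$ from all others. They therefore neither obstruct nor are obstructed by other spheres. Under the conditioning in part 1, they are uniform on the feasible triples in a ball of radius $3$. The probability $p(h)$ of a nonzero charge depends only on $d$ and $h$.

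Let $D=\{y:\|y-v\|\le1<\|y\|\}$. Then $j\in I_+(i)$ exactly when $x_j-x_i\in D$. Every point of $D$ has positive first coordinate. Among three spheres, at most two are therefore blocked in each direction, and one of the two counts is zero only if both are. A nonzero charge must be $\pm1$, and it requires a multiple sphere. Since $D$ has volume at most $Ch$, we obtain $p(h)\le Ch^2$.

Let $D^\pm=\{y\in D:\pm y\cdot e_2>1/2\}$. A line parallel to $e_1$ at distance at most $\sqrt3/2$ from the origin meets $D$ in length $h$. Hence both $D^\pm$ have volume at least $ch$. Place $x_1$ within distance $1$ of the midpoint, with $x_2-x_1\in D^+$ and $x_3-x_1\in D^-$. The second coordinates of $x_2$ and $x_3$ differ by more than one. The triple is thus feasible, with $B_+=\{1\}$ and $B_-=\{2,3\}$. This gives $p(h)\ge ch^2$.

Reflection exchanges forward and backward obstruction within the cell, which completes part 2. For each cell, consider the map that reflects it if it is charged and does nothing otherwise. This map preserves $\pi$ and $x^\circ$, and flips only that cell's sign. Part 3 follows. ∎

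### Proof of Lemma 2

Let $\mathbb P_z$ be the law of a Poisson process of intensity $z$ on $\mathbb T$, conditioned on all distances exceeding one. Given that it has $m$ points, its law is $\pi$ with the labels removed. In Theorem B1, choose $-\log z$ to be a supergradient of $S$ at $\rho$. Then $z$ depends only on $d$ and $\rho$, and
$$\mathbb P_z(\text{there are }m\text{ points})=e^{-o(L^d)}.\tag{3}$$

*Transfer from $\mathbb P_z$ to $\pi$.* Let $E$ be an event determined by the unlabelled centres in a fixed cube. Suppose that its conditional probability under $\mathbb P_z$, given any exterior configuration, is at most $q$. We claim that $\limsup_L\pi(E)\le q$.

Place order $L^d$ disjoint translates of the cube in the torus. Under $\mathbb P_z$, the number in which the translated event occurs is stochastically dominated by a binomial variable with success probability $q$. For any $\eta>0$, the proportion exceeds $q+\eta$ with probability exponentially small in $L^d$. By (3), this probability tends to zero under $\pi$ as well. By translation invariance the mean proportion under $\pi$ is $\pi(E)$, which proves the claim.

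*Parts 1 and 3.* Given its exterior, a cell has grand canonical partition function at most $e^{10^dz}$. The isolated configurations are always allowed and have a fixed positive weight. The conditional probability of being isolated is therefore at least some $p_0=p_0(d,\rho)>0$. Applying the claim to the complementary event gives part 1.

As in Lemma 1, the conditional probability of being charged is at least $2\beta:=p_0p(h)$. Given the exterior of a cube of $R^d$ cells, its number of charged cells thus dominates a binomial variable with parameters $R^d$ and $2\beta$. Chernoff's bound and the claim give part 3.

*Part 2.* Consider the cube of $3^d$ cells around a given cell. Given its exterior, the $j$-point correlation functions under $\mathbb P_z$ are at most $z^j$, because deleting points preserves feasibility. The central cell therefore contains a blocked sphere with conditional probability at most $Cz^2\operatorname{vol}(D)$. It contains a multiple sphere with conditional probability at most $Cz^3\operatorname{vol}(D)^2$. Apply the claim, and recall that a cell holds a bounded number of spheres. ∎

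### Proof of Lemma 3

Write $T_i=T_i^+$. Changing variables by $T_i$ in the first sum defining $W(f)$ gives, for bounded measurable $G$,
$$\mathbb E[W(f)G]=\sum_i\mathbb E\big[f(x_i)\mathbf 1\{i\notin B_+\}\{G(T_ix)-G(x)\}\big].\tag{4}$$
Moving sphere $i$ can change $I_\pm(j)$ only if $\|x_j-x_i\|\le3$. With $f^*(y)=\sup_{\|y'-y\|\le5}|f(y')|$, it follows that
$$|W(f)(T_ix)-W(f)(x)|\le Cf^*(x_i).\tag{5}$$

*Part 1.* Let $\psi(t)=\mathbb E\,e^{tW(f)}$ for $t\ge0$. Use (4) with $G=e^{tW(f)}$, then (5) and the inequality $|e^a-e^b|\le|a-b|(e^a+e^b)$. Changing variables back in the terms containing $G(T_ix)$ gives
$$\psi'(t)\le Ct\,\mathbb E\Big[e^{tW(f)}\sum_i\{f^*(x_i)^2+f^*(x_i-v)^2\}\Big]\le Ct\,\psi(t)\sum_af_a^2.$$
The last inequality uses only that each cell holds a bounded number of centres. Integrating $\psi'/\psi$ from $0$ to $1$ proves part 1.

*Part 2.* Since $\sum_j|I_+(j)|=\sum_j|I_-(j)|$,
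$$W(\mathbb T)=Q(\mathbb T)=\sum_j\{(|I_-(j)|-1)_+-(|I_+(j)|-1)_+\}.\tag{6}$$
The increment of (6) under $T_i$ is bounded. It vanishes unless $x$ or $T_ix$ has a multiple sphere within distance $3$ of $x_i$. Use (4) with $f=1$ and $G=W(\mathbb T)$, and change variables for the events concerning $T_ix$. This bounds $\mathbb E\,Q(\mathbb T)^2$ by a constant times the mean number of multiple spheres. Lemma 2 completes the proof.

*Part 3.* Use (4) with $f=\mathbf 1_A$ and $G=W(A)$. If $x_i\in A$ is at distance greater than $5$ from the boundary, the increment of $W(A)$ equals that of (6). As in part 2, these terms contribute at most $Ch^2w^d$.

For the remaining terms, write
$$W(f)=\sum_{j\in B_+}f(x_j)-\sum_{j\in B_-}f(x_j-v)+\sum_j\{f(x_j-v)-f(x_j)\}.$$
The increment is bounded. It vanishes unless $x_i$ is within distance $h$ of the boundary, or $x$ or $T_ix$ has a blocked sphere within distance $3$ of $x_i$. By translation invariance and Lemma 2 respectively, each possibility contributes at most $Chw^{d-1}$. ∎

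### Proof of Theorem 1

By Proposition 1, $\varepsilon_\infty=\mathbb E|Q(\mathbb T)|/(2m)$. The upper bound follows from Lemma 3.

Let $M$ be the number of charged cells. Given $x^\circ$, Lemma 1 gives
$$Q(\mathbb T)=Q_0+\omega_1+\dots+\omega_M,\tag{7}$$
where $Q_0$ is fixed and the $\omega_j$ are independent uniform signs. Symmetry and Khintchine's inequality yield $\mathbb E|Q(\mathbb T)|\ge\mathbb E\sqrt{M/2}$.

Given the set of isolated cells, $M$ is binomial with success probability $p(h)$. Hence $\mathbb EM\ge ch^2m$ and $\mathbb EM^2\le Ch^4m^2$ for large $L$. Hölder's inequality now gives
$$\mathbb E\sqrt M\ge\frac{(\mathbb EM)^{3/2}}{(\mathbb EM^2)^{1/2}}\ge ch\sqrt m.\qquad∎$$

### Proof of Theorem 2

Let $H$ be the number of distinct charged cells read. Whether a given cell is ever read is determined by the seed, $(s,i)$, the assignment of labels to cells, and the positions outside that cell. Given this information, the cell is charged with probability at most $p(h)$. Summing over cells,
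$$\mathbb EH\le p(h)k\le C_0h^2k.\tag{8}$$

Condition on $x^\circ$, which fixes the assignment of labels to cells. For $|t|\le1/2$, let $\mathbb P_t$ be the law of the execution when the signs in (7) are independent with mean $t$. The laws of $(s,i)$ and of the seed are unchanged. An execution records $(s,i)$, the seed and the answers received. Thus $\mathbb P_0$ is its true conditional law.

Let $\mathcal R$ be the event of reversal. For almost every $x^\circ$, inequality (1) holds for all $2^M$ choices of signs. Taking $t$ such that $tQ_0\ge0$, we obtain
$$\mathbb P_t(\mathcal R)\ge\frac{|Q_0+tM|}{2m}\ge\frac{|t|M}{2m}.\tag{9}$$

Only the first reading of a charged cell contributes to the relative entropy of the executions. By the chain rule,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_t)=-\tfrac12\log(1-t^2)\,\mathbb E_0H\le t^2\,\mathbb E_0H.$$
Relative entropy dominates $\int(\sqrt{d\mathbb P_0}-\sqrt{d\mathbb P_t})^2$, which in turn dominates $(\sqrt{\mathbb P_0(\mathcal R)}-\sqrt{\mathbb P_t(\mathcal R)})^2$. Therefore
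$$\mathbb P_t(\mathcal R)\le2\mathbb P_0(\mathcal R)+2t^2\,\mathbb E_0H.\tag{10}$$

Fix $|t|=\tau$, combine (9) and (10), and average over $x^\circ$. Lemmas 1 and 2 give $\mathbb EM/(2m)\ge c_0h^2$, where we may assume $c_0\le C_0$. Using (8),
$$c_0h^2\tau\le2\varepsilon(P)+2C_0h^2k\tau^2.$$
Since $k\ge1$, the choice $\tau=c_0/(4C_0k)$ is allowed. It gives
$$k\,\varepsilon(P)\ge\frac{c_0^2h^2}{16C_0}.$$

Algorithm 1 uses only centres within distance $4$ of $x_i$, so it reads at most $3^d$ cells. It can reverse only if the proposed sphere $j$ is multiple. Each $j$ can be proposed by a bounded number of spheres, so Lemma 2 bounds the reversal probability by $Ch^2$. ∎

### Proof of Theorem 3

The staged matching is a function of $x$. The pairs formed up to stage $j$ that involve spheres of a given window of $\mathcal P_j$ are determined by that window and the cells touching it. Algorithm 2 therefore implements the kernel associated with this matching in the proof of Proposition 1.

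Let $u_j$ be the mean number of vertices unmatched after stage $j$, divided by $2m$. Let $V_j$ be the number of cells in a complete window of $\mathcal P_j$. Then $\varepsilon(P_J)=u_J$, and the cost is at most
$$3^d\Big(1+\sum_{j=1}^JV_ju_{j-1}\Big).\tag{11}$$
For fixed $J$ and $h$, the truncated windows contain $o(m)$ spheres. Their contribution can be absorbed in the bounds below.

*The case $d\ge3$.* After stage $j$, a window $A$ contains exactly $|Q(A)|$ unmatched vertices. Only its two ends contribute to (2), so $|Q(A)-W(A)|\le C$. Lemma 3(1) gives $\mathbb E|Q(A)|\le C2^j$. Since $V_j=4^j$, we have $u_j\le C2^{-j}$. This also holds for $j=0$, and (11) is at most $C2^J$.

*The case $d=2$.* A vertex unmatched after stage $0$ lies within distance $2$ of a multiple sphere. Thus $u_0\le Ch^2$.

After stage $j\ge1$, the number of unmatched vertices in a square $A$ is at most $|Q(A)|$ plus the number of stage $0$ pairs crossing its boundary. The latter has mean at most $Chw_j$ by Lemma 2. Translation invariance and (2) give $\mathbb E|Q(A)-W(A)|\le Chw_j$. Since $hw_j\ge1$, Lemma 3(3) gives $\mathbb E|W(A)|\le Chw_j$. Hence
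$$u_j\le Ch/w_j\le Ch^22^{-j}.$$
Since $V_j\le4^{j+1}/h^2$, expression (11) is again at most $C2^J$. ∎

### Proof of Lemma 4

*The case $d\ge3$.* Let $G$ be the Green function of $\mathbb Z^d$, normalised by $\sum_{a'\sim a}\{G(a)-G(a')\}=\mathbf 1\{a=0\}$. The sum of its squared gradients over all edges is finite. For an oriented edge put
$$Y(a,a')=\sum_y\xi_y\{G(a-y)-G(a'-y)\}.$$
Then $\xi(A)$ is the sum of $Y$ over the outward edges of $A$. The maximum in the lemma is therefore at most the maximum of $|Y|$ over at most $2d\ell^d$ edges. Each edge satisfies $\mathbb P(|Y|>t)\le2e^{-ct^2/\sigma^2}$, and a union bound concludes.

*The case $d=2$.* Call a finite set simply connected if it and its complement are connected. Split $A$ into connected components, fill the holes of each component, and subtract those holes. This writes $\mathbf 1_A$ as a signed sum of indicators of simply connected subsets of the square, whose edge boundaries partition $\partial A$. It is therefore enough to consider simply connected sets.

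Let $\mathcal T$ consist of the vectors $\pm\mathbf 1_A/|\partial A|$ for these sets. The inequality $|\partial A|\ge4\sqrt{|A|}$ bounds their norms by $1/4$. Specifying a sign and a point of $A$ covers $\mathcal T$ by $2\ell^2$ families.

Let $g$ be a standard Gaussian vector. By Theorem B2, the maximum of $\langle t,g\rangle$ over each family has mean at most $C(\log\ell)^{3/4}$. It is also a $1/4$-Lipschitz function of $g$. Gaussian concentration gives
$$\mathbb E\max_{t\in\mathcal T}\langle t,g\rangle\le C(\log\ell)^{3/4}+C(\log\ell)^{1/2}.$$
Theorem B3 concludes the proof. ∎

### Proof of Lemma 5

Use a rectangle of width $bN$ and height $2N$. Group its sites into horizontal bricks of $b$ sites, indexed by $(t,y)$ with $1\le t\le N$ and $-N<y\le N$. We construct integer-valued functions $f_0,\dots,f_K$ on $\{0,\dots,N\}$, starting from $f_0=0$.

*Construction.* At step $j$, put $\lambda_j=8^{K-j+1}$ and partition $(0,N]$ into intervals $I=(a,a+\lambda_j]$. For each interval, reveal the variables in the test region
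$$\Gamma_I=\{(t,y):a+\lambda_j/4<t\le a+3\lambda_j/4,\quad 0<y-f_{j-1}(t)\le\lambda_j/8\}.$$
Let $s_I=1$ if their sum is nonnegative, and $s_I=-1$ otherwise. For $t\in I$, set
$$f_j(t)=f_{j-1}(t)+s_I\min(t-a,\ a+\lambda_j-t),$$
and keep $f_j(0)=0$. Let $A$ be the union of the bricks with $y\le f_K(t)$. Since $\sum_j\lambda_j/2<N$, the graphs and test regions stay within the rectangle.

*The test regions are disjoint.* In each column, every graph and test region from a step later than $j$ lies within distance $\sum_{j'>j}\lambda_{j'}/2<\lambda_j/14$ of $f_j$. A test region from step $j$ lies at least $\lambda_j/8$ below $f_j$ if $s_I=1$, and at least $\lambda_j/4$ above it if $s_I=-1$. It is therefore disjoint from all later test regions. It is contained in $A$ in the first case and disjoint from $A$ in the second.

*The mean of $\xi(A)$.* Given the earlier steps, each test sum at step $j$ is a sum of $nb\lambda_j^2/16$ fresh signs. By Khintchine's inequality, its positive part has mean at least $\lambda_j\sqrt{nb}/12$. The revealed variables determine $A$, and given them the unrevealed variables remain centred. Consequently
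$$\mathbb E\,\xi(A)\ge\sum_{j=1}^K\frac N{\lambda_j}\cdot\frac{\lambda_j\sqrt{nb}}{12}=\frac{KN\sqrt{nb}}{12}.$$

*The boundary.* The increments of $f_j-f_{j-1}$ are $\pm1$ and sum to zero on each interval of step $j$. The increments added at any earlier step are constant on such an interval. The $K$ increment vectors are therefore orthogonal, so
$$\sum_{t=1}^N\{f_K(t)-f_K(t-1)\}^2=KN.$$
By Cauchy–Schwarz, the total variation of $f_K$ is at most $N\sqrt K$. Adding the top, bottom and two sides of $A$ gives
$$|\partial A|\le N\sqrt K+2bN+4N\le7bN.\qquad∎$$

### Proof of Theorem 4

Group the cells into *boxes* of $R^d$ cells, and the boxes into *blocks* of $\ell^d$ boxes. The integers $R$ and $\ell$ will depend on $r$ but not on $L$. The part of the torus not covered by complete blocks then contains $o(m)$ spheres. We identify a union of boxes in a block with a subset of $\{1,\dots,\ell\}^d$.

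Let $n=\lceil\beta R^d\rceil$. Call a block *rich* if each of its boxes contains at least $n$ charged cells. By Lemma 2, for large $L$,
$$\mathbb P(\text{a given block is not rich})\le2\ell^de^{-\beta R^d/4}.\tag{12}$$
Every box of a rich block contains at least $n$ members of each of $B_+$ and $B_-$.

**Upper bounds.** Take $R=\lfloor r/(20\sqrt d)\rfloor$. Points in the same box, or in boxes sharing a face, are then within distance $r$. Call a block *good* if it is rich and every union $A$ of its boxes satisfies
$$|Q(A)|\le\frac n{2d}|\partial A|.\tag{13}$$

We first show that a good block has an almost perfect matching. Take a set $X$ of members of $B_+$ in the block, and let $A$ be the set of boxes that contain them. At least $|\partial A|-2d\ell^{d-1}$ edges of $\partial A$ lie inside the block. Hence at least $|\partial A|/(2d)-\ell^{d-1}$ boxes of the block lie outside $A$ and share a face with it.

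The neighbourhood $\mathcal N(X)$ within the block contains all members of $B_-$ in these boxes and in $A$. Therefore
$$|X|-|\mathcal N(X)|\le Q(A)-\frac n{2d}|\partial A|+n\ell^{d-1}\le n\ell^{d-1}.$$
The same holds with $B_+$ and $B_-$ exchanged. By the deficiency form of Hall's theorem, a maximum matching within the block leaves at most $2n\ell^{d-1}$ vertices unmatched. Any block has at most $CR^d\ell^d$ vertices, so Proposition 1 gives
$$\varepsilon_r\le\frac C\ell+C\,\mathbb P(\text{a given block is not good})+o(1).\tag{14}$$

It remains to bound the probability that (13) fails. By (2),
$$|Q(A)-W(A)|\le CR^{d-1}|\partial A|,$$
which is at most $n|\partial A|/(4d)$ for large $R$. By Lemma 3(1), the values of $W$ on the boxes satisfy the hypothesis of Lemma 4 with $\sigma=CR^{d/2}$. For a small constant $\eta>0$, choose
$$\ell=\big\lfloor\exp\{\eta R^{d/(2\gamma_d)}\}\big\rfloor,\qquad u=\eta R^{d/2}.$$
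The threshold in Lemma 4 is at most $C(\eta^{\gamma_d}+\eta)R^d$, which is at most $n/(4d)$ if $\eta$ is small enough. Thus (13) fails with probability at most $2e^{-\eta^2R^d}$.

After decreasing $\eta$ if necessary, (12) is at most $2e^{-\beta R^d/8}$. Finally, $d/(2\gamma_d)$ equals $4/3$ for $d=2$ and $d$ for $d\ge3$. Substituting in (14) proves the upper bounds.

**Lower bounds.** Now take $R=\lceil r/10\rceil$. If a matched pair has exactly one end in a union of boxes $A$, that end lies in a box touching the complement of $A$. There are at most $3^d|\partial A|$ such boxes, each containing at most $CR^d$ vertices. For a constant $C_1$, every matching of range $r$ therefore leaves at least
$$Y=\max_A\big(|Q(A)|-C_1R^d|\partial A|\big)_+$$
unmatched vertices in a given block. The maximum is over unions of boxes in that block. Summing over blocks,
$$\varepsilon_r\ge\frac{c\,\mathbb EY}{(R\ell)^d}.\tag{15}$$

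Richness is determined by $x^\circ$. In a rich block, select the first $n$ charged cells of each box. Condition on $x^\circ$ and on all signs other than the selected ones. By Lemma 1,
$$Q(A)=Q_0(A)+\xi(A),$$
where $Q_0$ is fixed and the $\xi_a$ are independent sums of $n$ uniform signs. The vectors $\xi$ and $-\xi$ have the same law, and at least one of $|Q_0(A)\pm\xi(A)|$ is at least $|\xi(A)|$. If (12) is at most $1/2$, it follows that
$$\mathbb EY\ge\frac14\,\mathbb E\max_A\big(\xi(A)-C_1R^d|\partial A|\big)_+.\tag{16}$$

For $d\ge3$, take the constant $\ell=\lceil4dC_1/\beta\rceil$. Then (12) is at most $1/2$ for large $R$. With probability $2^{-n\ell^d}$, all selected signs are positive. On that event the whole block contributes at least
$$n\ell^d-2dC_1R^d\ell^{d-1}\ge n\ell^d/2$$
to the maximum in (16). By (15), $\varepsilon_r\ge e^{-CR^d}$.

For $d=2$, use Lemma 5 with $K=\lceil C_2R^{4/3}\rceil$ and the corresponding $\ell$. Its set $A$ satisfies
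$$\mathbb E\big[\xi(A)-C_1R^2|\partial A|\big]\ge bN\left(\frac K{12}\sqrt{\frac nb}-7C_1R^2\right).$$
Since $n\ge\beta R^2$ and $b\le2\sqrt K$, the first term in parentheses is at least $cK^{3/4}R\ge cC_2^{3/4}R^2$. The right-hand side is therefore at least one if $C_2$ is large enough.

With this choice, $\ell\le e^{CR^{4/3}}$. Because $4/3<2$, the bound (12) is at most $1/2$ for large $R$. Inequalities (15) and (16) give $\varepsilon_r\ge e^{-CR^{4/3}}$. ∎

## B Standard results

**Theorem B1 (Thermodynamic limit; Ruelle, 1969, Chapter 3).** Let $Z_{L,m}=\operatorname{vol}(F)/m!$. There is a finite concave function $S$ on $(0,\rho_{\rm cp})$ such that $L^{-d}\log Z_{L,m}\to S(\rho)$ whenever $m/L^d\to\rho\in(0,\rho_{\rm cp})$. For every $z>0$,
$$L^{-d}\log\sum_{m'\ge0}z^{m'}Z_{L,m'}\longrightarrow\sup_{0<\rho'<\rho_{\rm cp}}\{\rho'\log z+S(\rho')\}.$$

This is usually stated for centres confined to a cube. The periodic version follows because $Z_{L,m}$ lies between the partition functions of cubes of sides $L-1$ and $L$.

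**Theorem B2 (Ding and Wirth, 2023, following Leighton and Shor, 1989).** Let $(g_a)_{a\in\mathbb Z^2}$ be independent standard Gaussian variables. Let $\mathcal A_\ell$ be the family of simply connected subsets of $\{-\ell,\dots,\ell\}^2$ containing the origin. There is an absolute constant $C$ such that, for $\ell\ge2$,
$$\mathbb E\max_{A\in\mathcal A_\ell}\frac{g(A)}{|\partial A|}\le C(\log\ell)^{3/4}.$$

**Theorem B3 (Sub-Gaussian comparison; Talagrand, 2014, Chapter 2; Vershynin, 2018, Section 8.6).** Let $\mathcal T=-\mathcal T$ be a finite subset of a Euclidean space, and let $g$ be a standard Gaussian vector. Suppose that $\mathbb E\,e^{\langle f,\xi\rangle}\le e^{\sigma^2\|f\|_2^2/2}$ for all $f$. There is an absolute constant $C$ such that, for every $u\ge0$, with probability at least $1-2e^{-u^2}$,
$$\max_{t\in\mathcal T}\langle t,\xi\rangle\le C\sigma\Big(\mathbb E\max_{t\in\mathcal T}\langle t,g\rangle+u\max_{t\in\mathcal T}\|t\|_2\Big).$$
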